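# Iterative Aggregation for Near-Optimal Routing in Two-Way Data Networks in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A randomized iterative aggregation and disaggregation algorithm is proposed for optimal routing in a network of arbitrary topology with $m$ two-way links, $K$ origin–destination pairs, polynomially bounded integer demands, and convex link costs. Fix $\epsilon>0$. Given a cost budget that some routing meets, the algorithm finds, with high probability, a routing of a $1-\epsilon$ fraction of every demand within that budget. The running time is $O((m+K)^{2-c\epsilon})$ if the cost of a link depends on its total flow, and $O((m+K)^{2-c\epsilon^2})$ if its two directions are charged separately by the same function. Here $c>0$ is an absolute constant. The output consists of the link flows and a compressed description of the routes. Maximum concurrent flow in undirected graphs is a special case. To our knowledge, this is the first approximation scheme for these problems on general topologies whose running time has exponent below two in the input size.**

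## I. Introduction

A central problem in data networks is to spread the traffic of many origin–destination (OD) pairs over the links so as to minimize a convex measure of congestion [2]. Standard algorithms repeatedly solve a shortest path or flow problem for every origin. In a sparse network whose $n$ nodes all send traffic, even one such sweep takes order $n^2$ operations.

Tsai, Huang, Antonio, and Tsai [1] proposed to reduce the work by iterative aggregation and disaggregation (IAD). They group nodes into areas, solve a smaller problem between the areas, and divide its solution proportionally. They proved convergence and measured a 35 percent saving on a 52-node network. They left the analysis of the acceleration open, observing that it appeared to rely on weak connections between clusters. The underlying question is whether aggregation can lower the order of the work on every topology while keeping the routing nearly optimal.

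Later work on multicommodity flow has not removed the quadratic cost. With $m$ links, $K$ pairs, and fixed accuracy $1+\epsilon$, the known bounds are, up to subpolynomial factors, $m^2+K$ [3], [4], $(m+K)n$ [5], and $mK$ [6]–[8]. All are quadratic when $m$ and $K$ are of order $n$. Haeupler *et al.* [9] reach time $(m+K)^{1+\delta}$ in undirected graphs, but their approximation ratio is a large constant depending on $\delta$.

We give a new IAD algorithm that has accuracy $1+\epsilon$ and takes time $O((m+K)^{2-c\epsilon})$ on every undirected network with polynomially bounded integer demands. Link costs may be any convex nondecreasing functions that vanish at zero, and accuracy is measured by the fraction of each demand carried. Full-duplex links with the same cost function in both directions, as in the example of [1], are handled with $\epsilon^2$ in place of $\epsilon$ in the exponent.

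The difficulty is that an area of small diameter may have almost no internal capacity. It may be a tree, so that joining routes inside it overloads its root. We therefore use areas only to *propose* routes. Two random walks, one from the origin and one from the destination, are steered into a common area by aggregate tables. The proposal is kept only if they end at the same node. The distribution of a kept route then does not depend on the areas. Many proposals are rejected, but each is cheap, and only one network-wide table is needed per area.

Section II states the routing problem and an auxiliary path service problem. Section III describes the IAD algorithm for the latter, and Section IV gives its convergence result. Section V applies it to optimal routing and contains the main result, Theorem 6. Conclusions follow in Section VI. The theorems are proved in the Appendix.

## II. Problem Formulation and Computation Model

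### A. The Optimal Routing Problem

The network is connected and has $n$ nodes and $m$ links. Each link $e$ consists of two opposite arcs $a$ and $\bar a$. There are $K$ OD pairs $w=(s_w,t_w)$, and we put $M=m+K$. The demands $r_w$ are positive integers bounded by a fixed polynomial in $M$.

A *routing* splits each demand among routes from $s_w$ to $t_w$. A route may repeat links, in which case each use is counted. Let $F_a$ be the total flow on arc $a$. Each link has a convex nondecreasing cost function $D_e:[0,\infty)\to[0,\infty]$ with $D_e(0)=0$. The cost of a routing is

$$\sum_e D_e(F_a+F_{\bar a})\quad\text{(shared model)},\qquad \sum_e\big[D_e(F_a)+D_e(F_{\bar a})\big]\quad\text{(duplex model)}.$$

Hard capacities, linear costs, and the queueing cost $F/(C_e-F)$ are all allowed.

### B. The Computation Model

The algorithm is serial and randomized. An evaluation of $D_e$, or an arithmetic operation on flows, lengths, or prices, counts as one step. The tables of Section III hold long numbers, and operations on these are charged by bit length.

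The accuracy $\epsilon$ and the ratios $\mu,\nu$ introduced below are fixed. In the proofs, $\epsilon\le1/4$, $1/\epsilon$ is an integer, and the instance is sufficiently large. Constant factors may depend on the fixed parameters, but constants in exponents and in $O(\epsilon)$ are absolute. The notation $\tilde O$ hides polylogarithmic factors. "With high probability" means with failure probability below any prescribed inverse polynomial.

Listing every pair's flow on every link can take $mK$ numbers, so, as in [4] and [9], the output is compressed. It consists of the flows $F_a$ and a data structure. For any pair, the structure draws a route with probability equal to that route's share of the pair's traffic, in time $\tilde O(1)$ per link of the route.

We use two published algorithms.

1. A minimum-cost circulation in a directed graph with $O(M)$ arcs and polynomially bounded integer costs and capacities can be found exactly in time $M^{1+o(1)}$ [12], even deterministically [13].
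2. Two $q\times q$ matrices can be multiplied with $O(q^{\log_27})$ ring operations [14].

### C. The Path Service Problem

An instance of the path service problem (SP) consists of:

- a graph of degree at most three with at most $N$ nodes;
- at most $N$ *requests* $(s,t)$ and a positive integer $H\le N$;
- positive integer arc lengths $\lambda_a$ with $\lambda_{\bar a}\le\nu\lambda_a$ for every arc.

To *serve* a request is to output a simple $s$–$t$ path of current length at most $(1+\epsilon)H$. After each service, an adversary who knows all past random choices may increase the lengths on the links of that path, keeping them integral and keeping the ratio bound $\nu$. The (SP) is solved when no unserved request has a path of length at most $H$.

In the application, the increases are congestion prices.

## III. Aggregation/Disaggregation Method

### A. Stages, Hops, and Plans

The algorithm keeps a working graph from which useless parts are deleted. A link is deleted as soon as both its lengths exceed $H$. Let $d$ be the distance in the working graph when each link is given the smaller of its two lengths. Let $B(x,\eta)=\{y:d(x,y)\le\eta\}$. Balls can only shrink.

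Fix a power of four $\alpha\ge4$ with $\alpha^2\le N$. The algorithm runs in *stages* $\eta=1,2,4,\ldots$, ending with the first $\eta\ge H$. Thus $\eta<2H$ always. Throughout stage $\eta$ we shall have

$$|B(x,\eta/2)|\le\alpha\quad\text{for every node }x. \tag{1}$$

This is trivial for $\eta=1$. A node $x$ is *dense* if $|B(x,\eta)|>\alpha$. The parameters of the stage are

$$L=\log_2(16\alpha),\qquad \beta=\frac{12L}{\epsilon\eta},\qquad \zeta=2^{-(1+\epsilon/2)\beta H-2L},\qquad J=\lceil\log_2(2/\zeta)\rceil .$$

Note that $6H/\eta+1\le J=O(H\log N)$.

Consider the paths from $x$ to $y\ne x$ whose length, without the last arc, is at most $\eta/6$. Let $\delta_+(x,y)$ be the least total length of such a path, or $\infty$ if there is none. Define $\delta_-$ in the same way after exchanging the lengths of opposite arcs. Put

$$W_\pm(x,y)=\frac{2^{-\lceil\beta\delta_\pm(x,y)\rceil}}{8\alpha},$$

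with value zero if $x=y$ or $\delta_\pm(x,y)=\infty$.

A pair $(x,y)$ with $W_\pm(x,y)>0$ is a *hop*, and a sequence of consecutive hops of one sign is a *walk*. The *weight* of a walk is the product of its entries $W_\pm$, and its *length* is the sum of its values $\delta_\pm$. The empty walk has weight one.

A *plan* for the request $(s,t)$ consists of a $+$ walk from $s$ and a $-$ walk from $t$, each with at most $J$ hops, that end at the same dense node. Weights multiply and lengths add. Reversing the second walk, expanding the hops, and removing cycles gives an $s$–$t$ path no longer than the plan. With $G_\pm=\sum_{j=0}^JW_\pm^j$, the total weight of the plans of the request is

$$Z=\sum_{v\text{ dense}}G_+(s,v)\,G_-(t,v). \tag{2}$$

*Lemma 1:* The following hold during a stage.

a) For either sign, the walks from a given node have total weight at most $2$, and those with more than $J$ hops have total weight at most $2^{-J}$. Hence $Z\le4$. No plan is created, and no plan gains weight.

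b) A path of length $\Lambda$ yields a $+$ walk with the same ends, at most $6\Lambda/\eta+1$ hops, and weight at least $2^{-(1+\epsilon/2)\beta\Lambda-L}$. The same holds for $-$ walks with the exchanged lengths. In particular, $Z\ge\zeta$ if the request has a path of length at most $H$ through a dense node.

c) The plans of a request that are longer than $(1+\epsilon)H$ have total weight at most $\zeta/4$.

*Proof:* a) A hop from $x$ ends at a neighbor of a node in $B(x,\eta/6)$. By (1) there are at most $3\alpha$ such hops. The row sums of $W_\pm$ are therefore below $1/2$, even without the factors $2^{-\lceil\beta\delta\rceil}$. This gives the bounds. The last statement holds because $\delta_\pm$ never decreases and the set of dense nodes never grows.

b) Cut the path each time the length since the previous cut exceeds $\eta/6$. Each piece gives a hop, and there are at most $6\Lambda/\eta+1$ pieces. A piece of length $\Lambda'$ gives weight at least $2^{-\beta\Lambda'-L}$. The weight bound follows from $6L\Lambda/\eta=\epsilon\beta\Lambda/2$. For the last statement, apply this bound to the two parts of the path on either side of the dense node.

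c) By the count in a), their weight is at most

$$4\cdot2^{-(1+\epsilon)\beta H}=\zeta\,2^{2+2L-6LH/\eta}\le\zeta\,2^{2-L}\le\zeta/4 .$$

Q.E.D.

### B. Aggregation

Computing every column of $G_\pm$ would take quadratic time, so we aggregate the columns.

Choose a maximal set of dense nodes with pairwise disjoint balls of radius $\eta$. There are at most $N/\alpha$ of them, and every dense node is within distance $2\eta$ of one. Assign it to such a node, and split each resulting class into as few parts of size at most $\alpha$ as possible. These parts are the *areas*. There are at most $2N/\alpha$ areas, and any two nodes of an area are within distance $4\eta$.

Let $P$ be the node–area incidence matrix. Define

$$X_\pm^j=W_\pm^jP,\qquad \hat G_\pm=\sum_{j=0}^JX_\pm^j,\qquad \hat Z=\sum_{\text{areas }S}\hat G_+(s,S)\,\hat G_-(t,S). \tag{3}$$

Thus $\hat Z$ is the weight of the pairs of walks that end in the same area, but not necessarily at the same node. The next lemma bounds the overcount independently of $H$.

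*Lemma 2:* Let $\kappa=(16\alpha)^{97\nu/\epsilon}$. If $Z\ge\zeta$ when the areas are formed, then $\hat Z\le2\alpha\kappa Z$ at that time.

*Proof:* Let $v,v'$ lie in one area. There is a path from $v'$ to $v$ of length at most $4\nu\eta$ in either orientation. By Lemma 1b), some $-$ walk from $v'$ to $v$ has weight at least $2^{-8\nu\beta\eta-L}\ge1/\kappa$. Appending this fixed walk maps the walks from $t$ to $v'$ injectively into the walks from $t$ to $v$. By Lemma 1a),

$$G_-(t,v')\le\kappa\big(G_-(t,v)+2^{-J}\big).$$

Multiply by $G_+(s,v)$. Sum over the at most $\alpha$ nodes $v'$ in the area of $v$, and then over all dense $v$. This gives $\hat Z\le\alpha\kappa(Z+2^{1-J})$, and $2^{1-J}\le\zeta\le Z$. Q.E.D.

Aggregation divides the number of columns by about $\alpha$, but a row of $W_\pm$ may have about $\alpha$ nonzero entries. Direct multiplication would lose the gain. It is recovered because rows with many entries come in groups that share their columns.

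*Lemma 3:* After $\tilde O(N\alpha^{O(1)})$ preliminary operations, which also construct $W_\pm$ and the areas, each product $X_\pm^{j+1}=W_\pm X_\pm^j$ takes $O(N^2\alpha^{-1/11})$ arithmetic operations.

*Proof:* Cutting paths as in Lemma 1b), now at length $\eta/2$, shows that balls of radius $2\eta$ have at most $(1+3\alpha)^5$ nodes. All hops, areas, and groups below can therefore be found by local searches within the stated bound.

Let $q=\sqrt\alpha$. A row $x$ with $|B(x,\eta/6)|\le q$ has at most $3q$ nonzero entries. These rows cost $O(N\cdot q\cdot N/\alpha)=O(N^2/q)$ operations in all.

Among the other nodes, choose a maximal set of centers with pairwise disjoint balls of radius $\eta/6$. There are at most $N/q$ centers. Assign each of these other nodes $x$ to a center $z$ with $d(x,z)\le\eta/3$. Then $B(x,\eta/6)\subseteq B(z,\eta/2)$. By (1), all rows assigned to $z$ have their nonzero entries in a common set of at most $3\alpha$ columns.

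Split the rows of each center into groups of at most $q$, obtaining at most $2N/q$ groups. Each group requires the product of a $q\times3\alpha$ matrix and a $3\alpha\times\lceil 2N/\alpha\rceil$ matrix. This amounts to $O(N/q^2)$ products of $q\times q$ matrices. The total is $O(N^2q^{\log_27-3})$, and $(3-\log_27)/2>1/11$. Q.E.D.

### C. Disaggregation and the Algorithm

A *proposal* for $(s,t)$ is drawn by proportional disaggregation.

1. Choose an area $S$ with probability $\hat G_+(s,S)\hat G_-(t,S)/\hat Z$.
2. Choose $j$ with probability $X_+^j(s,S)/\hat G_+(s,S)$, and make $j$ hops from $s$. At node $x$, with $i$ hops left, move to $y$ with probability $W_+(x,y)X_+^{i-1}(y,S)/X_+^i(x,S)$.
3. Independently draw a $-$ walk from $t$ to $S$ in the same way.

The probabilities telescope. Hence, with weights taken at the time the tables were computed,

$$\Pr\{\text{the proposal is a given plan}\}=\frac{\text{weight of the plan}}{\hat Z}. \tag{4}$$

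Each stage consists of $J+2$ *rounds* of the following two steps.

*(a: Aggregation)* Form the areas and the tables (3) for the current lengths.

*(b: Disaggregation)* Take the unserved requests with $\hat Z>0$ one at a time. For each, draw $\Theta(\alpha\kappa\log N)$ independent proposals from the tables. If one has both walks ending at the same node and has *current* length at most $(1+\epsilon)H$, use it to serve the request. The tables are not updated during this step.

At the end of a stage, all nodes that are still dense are deleted. This establishes (1) for the next stage. A request with a deleted end is ignored from then on.

After the last stage, every ball of radius $H$ has at most $\alpha$ nodes. Each remaining request is then examined once by Dijkstra's algorithm, truncated at length $H$, and is served if a path is found.

## IV. The Convergence of the IAD Algorithm

*Theorem 4:* There are absolute constants $c_1,c_2>0$ such that, for a suitable $\alpha$, the algorithm solves the (SP) with high probability in time $\tilde O(H^{c_1}N^{2-c_2\epsilon/\nu})$.

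The proof shows that a round either serves a request or halves its weight $Z$, until $Z<\zeta$. The areas change from round to round. Progress nevertheless accumulates, because (2) does not refer to them.

We comment on the relation to earlier work. For *fixed* lengths, the distance oracles of Porat and Roditty [10] and Agarwal [11] attain stretch near one on sparse undirected graphs. In particular, [11] answers $N$ queries in total time $N^{2-\Omega(\epsilon)}$. The choice between searching a small ball and sharing a table within a large one comes from that work. Those oracles send paths through landmark nodes, however, so congestion prices can make a landmark useless after a few services.

Drawing routes with exponential weights goes back to Dial [15]. Rejection sampling from a relaxed count was used by Dyer [16]. Path counts as a measure of progress appear in Cohen [17] and in [18]. The new ingredients here are the hop weights and Lemmas 2 and 3, which allow exact sampling for all requests from a sublinear number of tables.

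## V. Optimal Routing in Data Networks

### A. Routing a Fraction of the Demand

Theorem 4 is useful when routes have few links. Routes with many links are handled by a second aggregation, which merges all traffic through one node into a single commodity.

In this subsection, the network has degree at most three, and the demands are nonnegative reals with sum $R>0$. We are given capacities $C_e$, a number $h>0$, and lengths $\ell_a\ge0$ with $\ell_{\bar a}\le\mu\ell_a$. A *partial routing* sends at most $r_w$ for each pair. Its *value* is the total amount sent, and its *length* is $\sum_a\ell_aF_a$. It *fits* $C$ if $F_a+F_{\bar a}\le C_e$ for every link.

Measure flow in units of $\sigma=\epsilon R/(2M)$. Put

$$u_e=\lfloor\min(C_e,R)/\sigma\rfloor,\qquad u_w=\lfloor r_w/\sigma\rfloor,$$

and drop the links and pairs for which these numbers are zero.

We run two separate passes. Each has an integer parameter $k$, sets $H=(1/\epsilon+2)k$, and keeps a price $y_e$ on each link, initially $1$. It uses the lengths

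$$\lambda_a=\Big\lfloor\frac{k\ell_a}{\epsilon h}+y_e\Big\rfloor\qquad(a\text{ an arc of }e). \tag{5}$$

Whenever the pass adds flow $g_e$ to link $e$, it multiplies $y_e$ by $1+g_e/u_e$. This is exponential pricing as in [3] and [19]. Let $k_0=\lceil M^{c_2\epsilon/(\mu(2c_1+2))}\rceil$.

*i) Short Pass:* Take $k=k_0$. Create $u_w$ requests for each pair $w$, and run the algorithm of Section III. Each service adds one unit of flow along its path.

*ii) Hub Pass:* Take $k=n$. Form two copies of the network. For each pair $w$, add a one-way link from $t_w$ in the first copy to $s_w$ in the second, with capacity $u_w$ and $\ell=0$. Every link of this doubled network has its own price.

Draw $\Theta((M/k_0)\log M)$ independent uniformly random nodes, called *hubs*; as in [20], their purpose is to hit long paths. For each hub $z$ in turn, add a flow $g$ from the first copy of $z$ to the second that maximizes

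$$H\cdot\operatorname{value}(g)-\sum_a\lambda_ag_a \tag{6}$$

subject to the capacities $u$ on each arc. Each hub may use the full capacities. A unit of $g$ goes from $z$ to some $t_w$, crosses the link of $w$, and goes from $s_w$ to $z$. It therefore represents a route $s_w\to z\to t_w$ in the actual network.

Finally, divide the flow of each pass by its own factor $2\log_2(8H)$, and return the flow of larger value.

*Theorem 5:* There are an absolute constant $c_3>0$ and a number $\rho=O(\log M)$ with the following properties.

a) The procedure takes time $O(M^{2-c_3\epsilon/\mu})$. It returns a partial routing that fits $C$ and whose length is at most $(1+4\epsilon)h$ times its value.

b) Suppose that some partial routing of value at least $\epsilon R$ fits $C$ and uses only routes of length at most $h$. Then, with high probability, the returned value is at least $R/\rho$.

### B. The Main Result

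Theorem 5 is accurate in length but loses a logarithmic factor in value. Multiplicative weights [21] move this loss into the running time, as in the flow boosting of [9].

*Theorem 6:* There is an absolute constant $c>0$ such that the following holds for each fixed $\epsilon\in(0,1)$. Given an instance as in Section II-A and a budget $\Delta>0$, a randomized algorithm either reports failure or returns a routing of the demands $(1-\epsilon)r_w$ with cost at most $\Delta$, in the form described in Section II-B. If the demands $r_w$ have a routing of cost at most $\Delta$, it succeeds with high probability. Its running time is

$$O(M^{2-c\epsilon})\ \text{ in the shared model},\qquad O(M^{2-c\epsilon^2})\ \text{ in the duplex model}.$$

*Corollary 7:* Within the same time bounds, with a smaller $c$, the following can be computed with high probability.

a) For polynomially bounded positive integer capacities, a concurrent flow whose throughput is at least $1-\epsilon$ times the maximum.

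b) Given positive lower and upper bounds of polynomial ratio on the optimal cost $D^*$, a routing of the demands $(1-\epsilon)r_w$ with cost at most $D^*$.

*Proof:* a) The maximum throughput lies in a polynomial range. For each power $\theta$ of $1+\epsilon$ covering that range, let $D_e$ be zero up to $C_e/\theta$ and infinite beyond. Take the largest successful $\theta$, and multiply its routing by $\theta$.

b) Try the powers of $1+\epsilon$ covering the given range as budgets. The smallest successful one is at most $(1+\epsilon)D^*$. Divide its routing by $1+\epsilon$. By convexity and $D_e(0)=0$, the cost is then at most $D^*$.

In both parts, replace $\epsilon$ by $\epsilon/2$. Q.E.D.

For the queueing cost, b) says that the *full* demand is carried with at most the optimal delay if the links are made faster by the factor $1/(1-\epsilon)$. For polynomial costs of degree at most $p$ with nonnegative coefficients, scaling up the routing in b) carries the full demand on the given links at cost at most $(1-\epsilon)^{-p}D^*$.

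## VI. Conclusions

Iterative aggregation lowers the exponent of the work needed for near-optimal routing on two-way networks, at any fixed accuracy and without any assumed cluster structure. The improvement over earlier bounds occurs for sparse networks with about as many OD pairs as links. This is the case in which those bounds are quadratic in the input size.

The constant $c$ given by the proof is small, and no practical speedup is claimed. The algorithm is serial and differs from the gradient projection method of [1], whose own rate is not analyzed here. Networks with one-way links are not covered, since Lemma 2 needs to traverse an area in both directions. We do not know whether the exponent can be kept below two by an amount independent of $\epsilon$.

## Appendix

This Appendix contains the proofs of Theorems 4, 5, and 6.

*Proof of Theorem 4:* Consider a round and an unserved request whose weight at the start of the round is $Z\ge\zeta$. Condition on everything that happens before its proposals are drawn. Call one of its plans from the start of the round *live* if its length is now at most $(1+\epsilon)H$. Let $Z'$ be the total weight that the live plans had at the start of the round.

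Suppose that $Z'\ge Z/4$. By (4) and Lemma 2, each proposal is a live plan with probability at least $1/(8\alpha\kappa)$. The request is then served with high probability.

Suppose instead that $Z'<Z/4$. By Lemma 1a), the live plans now weigh at most $Z'$. By Lemma 1c), all other plans now weigh at most $\zeta/4$. The current total weight is therefore at most $Z/2$, and it cannot rise during the stage.

Take a union bound over all requests, rounds, and stages. Initially $Z\le4$, and $4\cdot2^{-(J+2)}<\zeta$. So, with high probability, every unserved request has $Z<\zeta$ at the end of every stage. By Lemma 1b), none of its paths of length at most $H$ then contains a dense node.

Lengths only increase. Hence no deletion of a node or link ever removes a path of length at most $H$ belonging to an unserved request. The final searches therefore solve the (SP).

We now count the work. There are $O(\log(2H))$ stages, each with $O(J)$ rounds. A finite $\delta_\pm$ is at most $\eta/6+\nu H\le2\nu H$, so the entries of $W_\pm$ are multiples of $2^{-O(J)}$. All tables can thus be computed exactly with numbers of $O(J^2+\log N)$ bits.

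A round requires:

- the preliminary work and $2J$ products of Lemma 3;
- $O(N/\alpha)$ operations per request to form the partial sums of $\hat Z$, after which an area is drawn by binary search;
- $\tilde O(J\alpha)$ operations per proposal to draw its walks and find the current lengths and paths of its hops.

The final searches take $\tilde O(N\alpha)$ time. The total is

$$\tilde O\Big(H^{O(1)}\big(N^2\alpha^{-1/11}+N\alpha^{O(\nu/\epsilon)}\big)\Big).$$

Take $\alpha$ within a factor four of $N^{c'\epsilon/\nu}$, where the absolute constant $c'$ is so small that $N\alpha^{O(\nu/\epsilon)}=O(N^{3/2})$. This gives the stated bound. Q.E.D.

*Proof of Theorem 5:* a) From (5) and $y_e\ge1$ we have

$$\lambda_a\ge1,\qquad \lambda_a\ge\frac{k\ell_a}{\epsilon h},\qquad \lambda_a\ge\frac{y_e}{2},\qquad \lambda_{\bar a}\le2\mu\lambda_a . \tag{7}$$

The short pass is therefore an (SP) with $N=2M/\epsilon$, $\nu=2\mu$, and $H=O(k_0)$. By Theorem 4 and the choice of $k_0$, it takes time $\tilde O(M^2/k_0)$.

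Since lengths are positive, a maximizer of (6) is acyclic. Every path in a decomposition of it has $\lambda$-length at most $H$, since otherwise removing that path would improve (6). Arcs longer than $H$ can thus be omitted. With a return arc of cost $-H$, the problem becomes a minimum-cost circulation with polynomially bounded integer data. The hub pass takes time $M^{2+o(1)}/k_0$. The time bound follows with $c_3=c_2/(4c_1+4)$.

In either pass, each added flow has $g_e\le u_e$ and consists of paths of $\lambda$-length at most $(1+\epsilon)H\le2H$. By (7), these paths have $\ell$-length at most

$$(\epsilon h/k)(1+\epsilon)H=(1+\epsilon)(1+2\epsilon)h\le(1+4\epsilon)h .$$

Also by (7), a link receives flow only when $y_e\le4H$, so $y_e\le8H$ always. Since $1+x\ge2^x$ on $[0,1]$, the total flow added to $e$ is at most $u_e\log_2(8H)$. This applies to both copies of each link and to the links of the pairs. After the final division, the flow is a partial routing that fits $C$.

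b) Let $V$ be the value of a pass, in units of $\sigma$, before the division. Adding $g$ increases $\sum_eu_ey_e$ by $\sum_eg_ey_e$. By (7), this is at most $4H\operatorname{value}(g)$. The final prices therefore satisfy

$$\sum_eu_e(y_e-1)\le4HV. \tag{8}$$

For a path $Q$, put $Y(Q)=\sum_{e\in Q}(y_e-1)$, using the final prices. If $Q$ has at most $k$ links and $\ell(Q)\le h$, then at all times

$$\lambda(Q)\le k/\epsilon+k+Y(Q)=H-k+Y(Q). \tag{9}$$

Make the routes of the assumed partial routing simple. Its value is at least $2M$ units. Rounding the capacities and demands down removes at most one unit per link and per pair. There remains a flow of value at least $M$ that respects all $u_e$ and $u_w$. We consider two cases.

*Case 1: A part $\phi$ of this flow, of value $\Phi\ge M/2$, uses paths with fewer than $k_0$ links.* Consider the short pass. The pairs whose requests are all served carry at most $V$ of $\phi$. By Theorem 4, with high probability every other path $Q$ of $\phi$ ends with $\lambda(Q)>H$. Then $Y(Q)>k$ by (9). By (8), these paths carry at most $4HV/k$. Thus $\Phi\le5HV/k$.

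*Case 2: At least $M/2$ of the flow uses paths with at least $k_0$ links.* Each such path contains a hub with high probability. By Markov's inequality, with high probability the paths that contain a hub carry a flow $\phi$ of value $\Phi\ge M/4$.

Assign each of these paths to one of its hubs, and represent it in the doubled network. There it has at most $n=k$ links, and the whole flow $\phi$ respects the capacities. The part $\phi_z$ assigned to $z$ is feasible in (6). By (9), the flow $g$ added for $z$ satisfies

$$H\operatorname{value}(g)\ge\sum_Q\phi_z(Q)\big(H-\lambda(Q)\big)\ge\sum_Q\phi_z(Q)\big(k-Y(Q)\big).$$

Summing over the hubs and using (8) gives $HV\ge k\Phi-4HV$. Again $\Phi\le5HV/k$.

Since $H\le2k/\epsilon$, in both cases one pass has $V\ge\epsilon M/40$, that is, $\sigma V\ge\epsilon^2R/80$. Division by $2\log_2(8H)=O(\log M)$ proves b). Q.E.D.

*Proof of Theorem 6:* We obtain the fraction $1-O(\epsilon)$ and rescale $\epsilon$ at the end. Let $R_0=\sum_wr_w$, and suppose that a routing of cost at most $\Delta$ exists. Its routes may be taken to be simple.

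*Step 1: Reduction to linear costs and degree three.* Let $x_0=0$ and $x_j=(1+\epsilon)^{j-1}\epsilon/(4m)$ for $j\ge1$, stopping when $x_j\ge R_0$. Replace link $e$ by one parallel link for each $j\ge1$ with $D_e(x_j)<\infty$. Give it capacity $x_j-x_{j-1}$ and unit cost

$$\frac{D_e(x_j)-D_e(x_{j-1})}{x_j-x_{j-1}}.$$

In the duplex model, capacity and cost apply to each direction separately. By convexity, the original cost of any flow that respects these capacities is at most its linear cost.

In the other direction, start from the assumed routing. Call the arguments of the functions $D_e$ its *loads*. While some load lies in $(0,2x_1)$, delete all routes contributing to it. This deletes at most $4mx_1=\epsilon$ of flow, so each pair keeps a $1-\epsilon$ fraction of its demand. Now divide the flow by $1+\epsilon$. Each nonzero load $x$ is at least $x_1$, so $x\le x_j\le(1+\epsilon)x$ for some $j$. Filling the parallel links in order then costs at most $D_e((1+\epsilon)x)$.

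Consequently, the demands $r'_w=(1-2\epsilon)r_w\ge1/2$ have a routing $F^*$ that respects the new capacities and has linear cost at most $\Delta$.

Next replace each node by a balanced binary tree with one leaf for each incident link. Tree links have zero cost and capacity $R_0$, and the node's own traffic enters and leaves at the root. The resulting network has degree at most three and $O(m\log M)$ links, and $F^*$ extends to it. Write $C_e$ and $b_e$ for its capacities and unit costs.

*Step 2: A short routing with polylogarithmic congestion.* Let $\ell$ be lengths with ratio bound $\mu$, under which $F^*$ has length at most $1+2\epsilon$. We construct a routing of $r'$ that has length $1+O(\epsilon)$ and fits $O(\log^2M)\,C$.

While the remaining demand has sum $R>\epsilon/2$, apply Theorem 5 to it with capacities $2C_e$. Try

$$h=(\epsilon/R_0)(1+\epsilon)^j\le5/\epsilon,\qquad j=0,1,\ldots$$

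Accept the first result of value at least $R/\rho$, and subtract it from the remaining demand. Report failure if there is none. At most $O(\log^2M)$ results are accepted, which gives the congestion bound.

To bound the length, let $h^*(x)$ be the least $h\ge0$ such that $F^*$ sends at most $x$ on routes longer than $h$. The function $h^*$ is nonincreasing, and $\int_0^\infty h^*(x)\,dx\le1+2\epsilon$. In particular, $h^*((1-\epsilon)R)\le4/\epsilon$ whenever $R>\epsilon/2$.

Scale each pair's flow in $F^*$ down to its remaining demand. The result has value $R$ and fits $2C$. At least $\epsilon R$ of it uses routes of length at most $h^*((1-\epsilon)R)$. By Theorem 5b), with high probability a result is accepted, with

$$h\le\epsilon/R_0+(1+\epsilon)\,h^*((1-\epsilon)R).$$

If this result lowers $R$ to $R'$, then by monotonicity of $h^*$ its length is at most

$$(1+4\epsilon)\int_{R'}^{R}\Big[\epsilon/R_0+(1+\epsilon)\,h^*((1-\epsilon)x)\Big]dx .$$

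The accepted results therefore have total length at most

$$(1+4\epsilon)\Big(\epsilon+\frac{(1+\epsilon)(1+2\epsilon)}{1-\epsilon}\Big)=1+O(\epsilon).$$

At the end, each pair has received at least $(1-\epsilon)r'_w$. Scaling each pair up to $r'_w$ completes this step.

*Step 3: Removing the congestion.* Index the constraints by $i$. Let $v_0(F)$ be the linear cost divided by $\Delta$. The other $v_i(F)$ are the ratios of load to capacity, one per link in the shared model and one per arc in the duplex model. Let $I$ be the number of constraints.

Keep a weight for each constraint, initially one, and let $p$ be the weight vector normalized to sum one. For an arc $a$ of link $e$, put

$$\ell_a=\frac{p_e}{C_e}+\frac{(p_0+\epsilon)b_e}{\Delta}\quad\text{(shared)},\qquad \ell_a=\frac{p_a+\epsilon p_{\bar a}}{C_e}+\frac{(p_0+\epsilon)b_e}{\Delta}\quad\text{(duplex)}.$$

The ratio bound is $\mu=1$ in the first case and $\mu=1/\epsilon$ in the second. In both, $F^*$ has length at most $1+2\epsilon$, and every routing $F$ has length at least $\sum_ip_iv_i(F)+\epsilon v_0(F)$. Step 2 thus gives a routing with

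$$\sum_ip_iv_i(F)\le1+O(\epsilon),\qquad \max_iv_i(F)\le\omega,$$

for a fixed $\omega=O(\log^2M)$.

Multiply weight $i$ by $1+\epsilon v_i(F)/\omega$, and repeat, for $T=\lceil\omega\epsilon^{-2}\ln I\rceil$ iterations in all. Let $\bar F$ be the average of the $T$ routings. Compare weight $i$ with the sum of the weights, using $1+\epsilon x\ge(1+\epsilon)^x$ on $[0,1]$. This gives

$$(1+\epsilon)^{Tv_i(\bar F)/\omega}\le I\exp\big(\epsilon T(1+O(\epsilon))/\omega\big).$$

Hence $v_i(\bar F)\le1+O(\epsilon)$ for every $i$. Dividing $\bar F$ by this bound gives a routing of $(1-O(\epsilon))r$ with cost at most $\Delta$. The algorithm checks the constraints on the final flow and reports failure if one is violated. A returned routing is therefore valid even when the initial supposition is false.

*Step 4: Time and output.* Theorem 5 is called polylogarithmically many times on instances of size $\tilde O(M)$. The total time is $\tilde O(M^{2-c_3\epsilon/\mu})$.

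The output stores the paths of the short passes, the flows of the hub passes, and the amount that each pair sends through each of them. To draw a route for $w$, choose one of these items in proportion to its amount.

If the item is the flow of a hub $z$, go forward from $s_w$ to $z$ in the second copy, choosing outgoing arcs in proportion to their flows. Likewise go backward from $t_w$ to $z$ in the first copy, choosing incoming arcs in proportion to their flows. By acyclicity and flow conservation, these choices reproduce the stored flow. The trees of Step 1 add only a logarithmic factor per original link.

Rescaling individual pairs, as in Step 2, changes their amounts but not these proportions. The new arc flows are found by one topological sweep per copy in each hub flow, which is within the time bound.

Finally, replace $\epsilon$ by a sufficiently small constant multiple of itself, scale the routing down to exactly $(1-\epsilon)r$, and decrease $c$ to absorb the logarithmic factors. Q.E.D.
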